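# When Distributed Trace Ratio Optimization Reaches the Global Optimum: Generic Guarantees, Linear Rates and a Safeguarded Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed trace ratio optimization (DTRO) algorithm of Musluoglu and Bertrand computes $Q$ discriminative filters in a sensor network from compressed signals. It was stated to reach the global optimum from every initialization, and its rate was reported to be sublinear. We show that the first statement fails, even on an open set of initializations, and we prove two replacements, both for exact signal statistics. The first keeps the update rule, and assumes at least $2Q$ channels per node and a fixed spanning tree for each updating node. For almost every pair of covariance matrices, randomly initialized DTRO with a suitably reshuffled updating order converges almost surely to the global optimum, with an explicit asymptotic linear rate. For the cyclic order, the same holds whenever the iterates have a stationary accumulation point. The second result adds an adaptive regularization and a vanishing random perturbation, at no communication cost. The resulting algorithm converges almost surely and linearly to a global optimum for every positive definite pair, every connected network and every initialization.**

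***Index Terms*—Trace Ratio Optimization, Distributed Optimization, Saddle Point Avoidance, Linear Convergence, Wireless Sensor Networks**

## I. Introduction

GIVEN two positive definite $M\times M$ matrices $A$ and $B$, the trace ratio optimization (TRO) problem asks for $Q<M$ orthonormal directions along which $A$ is large relative to $B$:

$$\underset{X\in\mathbb R^{M\times Q}}{\text{maximize}}\ \ \varrho(X)\triangleq\frac{\operatorname{tr}(X^TAX)}{\operatorname{tr}(X^TBX)}\qquad\text{subject to}\quad X^TX=I_Q.\tag{1}$$

It arises in discriminant analysis and spatial filtering, and globally convergent centralized solvers are available [2]–[4]. In a wireless sensor network (WSN), $A$ and $B$ are covariance matrices of signals whose channels are spread over the nodes, so that no node knows them. Musluoglu and Bertrand [1] introduced the DTRO algorithm for this setting. Their main result [1, Theorems 2 and 4] states that it converges to a solution of (1) from any initialization. No rate is proved there, and a simulation is interpreted as showing a sublinear one.

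Later work placed this algorithm in the distributed adaptive signal fusion (DASF) framework. Convergence of DASF to a stationary point is proved in [5] when the local problems are well-posed, and global optimality for TRO is then asserted for practical cases. The method of [6] extends DTRO to fractional programs under similar assumptions. In [7], well-posedness is replaced by a sufficient decrease condition on the local solver, which yields stationarity and a rate bound. To our knowledge, these works establish neither almost sure avoidance of non-optimal stationary points nor a linear rate.

Saddle point avoidance is known for many first-order and alternating methods [8], [9], for time-varying and randomized iterations [10]–[12], and under noise [13]. Global linear convergence is also known for a stochastic Rayleigh–Ritz method that computes one eigenvector [14]. The usual noise-free argument needs an update map that is smooth at the saddle points and under which preimages of null sets are null [10]. DTRO has neither property. Each update discards a block of the iterate, so its Jacobian is in general singular everywhere. Moreover, the update can be discontinuous where a block loses rank or two local eigenvalues meet.

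In this paper, we obtain three results.

1. The theorem of [1] does not hold as stated. In a four-node example, an open set of initializations never approaches the optimum, although the standing assumptions of [1] hold at every iteration.
2. Suppose that each node has at least $2Q$ channels and uses a fixed tree. For almost every $(A,B)$ and a random initialization, the unmodified update with a reshuffled order reaches the global optimum almost surely, at an explicit asymptotic linear rate. For the cyclic order, this holds provided that the iterates have a stationary accumulation point.
3. A safeguarded algorithm with the same communication cost converges almost surely and linearly to a global optimum, for every $(A,B)$ and every initialization. It needs no rank, eigengap or uniqueness assumption.

The main new tool is a rational parameterization of the trajectories, which shows that the data reaching the largest local problem keep a probability density. We also use Łojasiewicz-type estimates [15], indefinite quadratic forms as in the theory of Gauss–Seidel iterations [16], and energy estimates for subspace corrections [17].

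Section II recalls the algorithm and Section III states its convergence properties. Sections IV and V present the safeguarded algorithm and its cost. Section VI gives the counterexamples, and the appendices contain the convergence proofs.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. "Almost every" (a.e.) and "null" refer to Lebesgue measure, taken in charts on manifolds. A sequence converges *linearly* if its error is $O(r^i)$ for some $r<1$. The positive constants $c,c'$ may change from line to line.

## II. The TRO Problem and the DTRO Algorithm

### A. Solutions and Stationary Points

Let $\mathcal S$ be the constraint set of (1). We identify $X\in\mathcal S$ with its range, or with the projector $P=XX^T$ on the Grassmann manifold, whenever the basis is irrelevant. Define

$$H(P)=A-\varrho(P)B,\qquad R(P)=(I-P)H(P)P,\qquad h=\max_P\|H(P)\|_2.$$

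The point $P$ is *stationary* if $R(P)=0$. Let $\rho^*$ be the optimal value, and let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $H^*=A-\rho^*B$. The solutions of (1) are the dominant $Q$-dimensional invariant subspaces of $H^*$ [4]. In particular, the solution $P^*$ is unique if $\lambda_Q>\lambda_{Q+1}$. We then denote by $X^*$ a matrix of ordered eigenvectors spanning it.

### B. WSN Formulation

A connected network has $K\ge2$ nodes, and node $k$ owns $M_k$ of the $M$ channels. Let $J_k$ consist of the corresponding columns of $I_M$, and put $E_k=\operatorname{range}J_k$, $\Pi_k=J_kJ_k^T$ and $X_k=J_k^TX$. We call $X$ *block-regular* if every $X_k$ has rank $Q$. As in the analyses of [1], [5], [6], the statistics are constant and exactly estimated.

At each iteration, an updating node $q$ and a spanning tree are selected. Removing $q$ splits the tree into branches $\mathcal B_1,\dots,\mathcal B_m$. In a fully-connected network, the branches are the individual nodes. With $\Pi_{\mathcal B}=\sum_{k\in\mathcal B}\Pi_k$, define

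$$C=C_q(X)=[J_q,\ \Pi_{\mathcal B_1}X,\ \dots,\ \Pi_{\mathcal B_m}X],\qquad V_q(X)=\operatorname{range}C.$$

The matrix $C$ has $\widetilde M_q=M_q+mQ$ columns, which are independent if $X$ is block-regular. The compressed data give node $q$ access to $C^TAC$, $C^TBC$ and $C^TC$.

### C. Algorithm Description

With $\rho^i=\varrho(X^i)$, $H^i=A-\rho^iB$ and $C=C_q(X^i)$, the DTRO update of [1] is

$$X^{i+1}=C\cdot\mathrm{GEVC}_Q(C^TH^iC,\ C^TC).\tag{2}$$

Here $\mathrm{GEVC}_Q$ returns the generalized eigenvectors of the $Q$ largest eigenvalues, normalized so that $X^{i+1}\in\mathcal S$. Thus $X^{i+1}$ spans the dominant invariant subspace of the compression of $H^i$ to $V_q(X^i)$. If $\theta_1\ge\theta_2\ge\dots$ are the local eigenvalues, we call $\gamma^i=\theta_Q-\theta_{Q+1}$ the *local gap*.

Iterations $nK,\dots,nK+K-1$ form *round* $n$, in which every node updates once.

## III. Convergence of the DTRO Algorithm

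**Definition 1.** *A node $q$ is* maximal *if $\widetilde M_q=\max_k\widetilde M_k$. The* cyclic order *is $1,\dots,K$ in every round. In a* reshuffled order*, every round starts at the same maximal node. The orders of the remaining nodes are independent and identically distributed across rounds, and independent of $X^0$. Each of these nodes comes second with positive probability.*

A reshuffled order may therefore deviate from a fixed order arbitrarily rarely.

**Theorem 1.** *Suppose that $M_k\ge2Q$ for all $k$, and that the tree depends only on the updating node. For a.e. $(A,B)$, the eigenvalues of $H^*$ are simple. If moreover $X^0$ has a density on $\mathbb R^{M\times Q}$, then the following hold with probability one, for the cyclic order and for a reshuffled order.*

*P1) All iterates are block-regular and all local gaps are positive.*

*P2) For a reshuffled order, $P^i\to P^*$.*

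*P3) For the cyclic order, $P^i\to P^*$ provided that $(P^i)$ has a stationary accumulation point. Such a point exists if $K=2$, if $\liminf\gamma^i>0$, or if $(P^i)$ converges.*

*P4) Whenever $P^i\to P^*$, the iterates $X^i$ converge linearly to $X^*$ up to the signs of the columns, and*

$$\limsup_{n\to\infty}\,(\rho^*-\rho^{nK})^{1/n}\le\Big(1+\frac{g}{K-1}\Big)^{-1},\qquad g=\frac{\lambda_Q-\lambda_{Q+1}}{\lambda_Q-\lambda_M}.\tag{3}$$

*Proof.* See Appendix B. □

The proof has a local and a global part. Locally, the points that stay forever near a non-optimal stationary point form a null set (Lemma 3). This does not suffice, because the iterates are in general confined to a null set themselves. However, an update depends on $X^i$ only through the pair $(\rho^i,V_q(X^i))$. Lemma 7 implies that this pair has a density whenever $q$ is maximal, and this is enough to conclude.

Linear convergence by itself does not require generic data. The next result rules out a sublinear approach to a unique solution.

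**Proposition 1.** *Let $\lambda_Q>\lambda_{Q+1}$. For any channel counts, trees and orders within the rounds, if the matrices $C$ in (2) have full column rank and $\rho^i\to\rho^*$, then $P^i\to P^*$ linearly.*

*Proof.* See Appendix A. □

## IV. Safeguarded DTRO Algorithm (S-DTRO)

### A. Algorithm Description

In the coordinates of node $q$, the current point $X\in\mathcal S$ is $\widetilde X=[X_q^T,I_Q,\dots,I_Q]^T$, since $C\widetilde X=X$. Let $N$ be the orthogonal projector onto $(\operatorname{range}\widetilde X)^\perp$. For a weight $\mu>0$ and $H=H(P)$, we replace (2) by

$$X^+=C\cdot\mathrm{GEVC}_Q(C^THC-\mu N,\ C^TC).\tag{4}$$

This is meaningful even if $C$ is rank-deficient. Indeed, $\ker C\cap\ker N=\{0\}$, so that for $s>h$ the matrix

$$S=sC^TC-C^THC+\mu N$$

is positive definite. If $\nu_1\ge\nu_2\ge\dots\ge0$ are the eigenvalues of the pencil $(C^TC,S)$, the local eigenvalues are $\theta_j=s-1/\nu_j\in[-\infty,\infty)$. The first $Q$ of them are finite. By Ky Fan's principle, $X^+=C\xi$, where $\xi$ maximizes

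$$\operatorname{tr}(\xi^TC^THC\xi)-\mu\|N\xi\|^2\quad\text{subject to}\quad C\xi\in\mathcal S.\tag{5}$$

Changing the orthonormal basis $X$ only changes the local coordinates orthogonally. Hence (4) defines a map $P\mapsto P^+$ that is analytic wherever the local gap is positive. For $\mu=0$ and $C$ of full column rank, these statements apply to (2).

---

**Algorithm 1: Safeguarded DTRO (S-DTRO)**

**input:** any $X^0\in\mathbb R^{M\times Q}$, $\tau>0$, $\sigma>0$, $r\in(0,1)$

Every node sets $\mu_k\leftarrow\tau$.

**for** rounds $n=0,1,\dots$

1. Every node adds independent $\mathcal N(0,\sigma^2r^{2n})$ variables to the entries of $X_k$. Then $X\leftarrow X(X^TX)^{-1/2}$.
2. Each node $q$ in turn doubles $\mu_q$ until the local gap of (4) with $\mu=\mu_q$ is at least $\tau$, and then applies (4). No doubling takes place if the gap is already that large.

---

Regularized local solvers for DASF were considered in [7]. The penalty used here acts on the local coordinates, which preserves the eigenvalue form of the problem and removes the singularities caused by rank loss. Adapting a parameter monotonically, so that it stabilizes, follows an idea of [10].

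### B. Convergence of the S-DTRO Algorithm

**Theorem 2.** *Let $A,B$ be any positive definite matrices and let the $M_k\ge1$ be arbitrary. Fix in advance any sequence of spanning trees and any order within each round. For every input of Algorithm 1, with probability one, $P^i$ converges linearly to a global solution of (1), and $\rho^i\to\rho^*$ linearly.*

*Proof.* See Appendix C. □

## V. Communication and Computational Aspects

The two algorithms exchange the same messages. Node $q$ builds $N$ from its own block. The matrix $X^TX$ in Step 1 equals $X_q^TX_q$ plus the branch Gram matrices, which the updating node already receives in [1]. The first node of a round can therefore normalize the received data, and include the normalization in the $Q\times Q$ matrices that it sends back.

The local eigenvalue problems keep their size. Appendix C shows that $\mu_q\le2\tau+4h$. Each node therefore solves at most $\log_2(2+4h/\tau)$ additional problems during the whole run.

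## VI. Counterexamples and Discussions

The argument in [1] has two gaps. After its equation (69), the maximum over the local subspace is identified with the maximum over $\mathcal S$. After its equation (80), an invariant subspace is taken to be the dominant one. The following examples show that the statement itself fails. They also show that in P3, neither the initialization nor the data can be arbitrary.

**Proposition 2.** *Consider (2) in a fully-connected network with the cyclic order, $Q=1$ and $M_k=2$.*

*(a) For $K=2$, every pair in some nonempty open set of pairs $(A,B)$ has a non-optimal, block-regular, stationary fixed point with positive local gaps.*

*(b) For $K=4$, there is a pair with $\rho^*=5$ and a nonempty open set of initializations for which $\rho^i\le4$ for all $i$. At every iteration, both matrices in (2) are nonsingular and $\gamma^i>0.79$, so the assumptions of [1, Remark 1] hold.*

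*Proof.* (a) Take $B=I$ and $A=\begin{bmatrix}3I&D\\D&3I\end{bmatrix}$ with $D=\operatorname{diag}(2,1)$. The vector $(0,1,0,1)^T/\sqrt2$ belongs to the simple eigenvalue $4<5=\rho^*$ of $A$. At this point, both local problems have the eigenvalues $0,-1,-2$, so it is fixed. It is a nondegenerate stationary point. By the implicit function theorem, it persists under small changes of $(A,B)$, and so do these strict inequalities.

(b) Write $x_k=(p_k,z_k)^T$ and $a=1/20$. Take $B=I$ and $A=3I+A_0$, where

$$x^TA_0x=2p_1p_3+4p_2p_4+2a(z_1z_3+z_2z_3+z_1z_4).$$

Then $A$ is positive definite and $\rho^*=5$. Define the slopes

$$t_1=z_1/p_1,\quad t_2=p_2/z_2,\quad t_3=z_3/p_3,\quad t_4=p_4/z_4.$$

An update changes only the slope of the updating node. Start from any positive $x^0$ with all slopes in $(0.9a,a)$ and $\rho^0>3.2$. These points form a nonempty open set.

While the slopes lie in $(0,a)$, the compression of $A_0$ is nonnegative and irreducible. By the Perron–Frobenius theorem, the next iterate $(p,z)$ is positive, up to a global sign. Testing with the directions of nodes 1 and 3 shows that its eigenvalue satisfies $\lambda\ge1/(1+a^2)>0.99$.

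When node 1 updates, the eigenvector equations give

$$\lambda p_1=p_3,\quad\lambda z_1=a(z_3+z_4),\quad\lambda z_2\le2a^2z_4+az_3,\quad\lambda z_4\le2a^2z_2+az_1.$$

Adding the last three yields $z_1+z_2+z_4\le z_3$. The new slope therefore satisfies $t_1\le2at_3$.

When node 2 updates next, they give

$$\lambda p_2=2t_4z_4,\quad\lambda z_2=az_3,\quad\lambda z_4\le2t_4p_2+az_1,\quad\lambda p_1\le p_3+at_1(z_3+z_4).$$

Hence $z_4\le2az_1$, and then $p_1\le2p_3$. It follows that

$$t_2=\frac{2t_4z_4}{az_3}\le4t_4\,\frac{t_1}{t_3}\,\frac{p_1}{p_3}\le0.8\,t_4.$$

By the symmetry $1\leftrightarrow3$, $2\leftrightarrow4$, the next two updates give $t_3\le0.1t_1$ and $t_4\le0.8t_2$. By induction, the slopes stay in $(0,a)$ and each update strictly decreases one of them. Throughout the run,

$$x^TA_0x\le p_1^2+p_3^2+(2a^2+2a)\|z\|^2\le\|x\|^2,$$

so $\rho^i\le4$.

In each local subspace, at least one of $t_2,t_4$ is frozen. On the hyperplane $p_1+p_3=0$ of this subspace, we thus have $x^TA_0x\le4a\|x\|^2$. The second eigenvalue of the compression of $A_0$ is therefore at most $0.2$. Finally, $0.2<\rho^i-3<\lambda$, because every update changes the iterate. Hence $C^TH^iC$ is nonsingular. So is $C^TC$, since the iterates are positive. □

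## VII. Conclusion and Future Work

We have shown that DTRO can fail with positive probability. For generic data, fixed trees and $M_k\ge2Q$, random initialization and a reshuffled order give global linear convergence almost surely. The safeguarded algorithm achieves this for all data and all initializations.

For the unmodified cyclic algorithm with $K\ge3$, we have not excluded runs that have no stationary accumulation point, akin to Powell's cycling examples [18]. Theorem 1 also leaves the case $M_k<2Q$ open. Our rates are asymptotic and assume exact statistics, and we give no bound on the time spent near saddle points.

## Appendix A: Common Lemmas and Proof of Proposition 1

In this appendix, an update is (4) with $\mu>0$, or (2) with $\mu=0$ and $C$ of full column rank. We put $\eta=\mu$ in the first case, and let $\eta$ be the local gap in the second.

**Lemma 1.** *For $X\in\mathcal S$, an update at node $q$ satisfies*

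$$\varrho(P^+)-\varrho(P)\ge c\,\|\Pi_qR(P)\|^2+c\,\eta\,\|P^+-P\|^2,\tag{6}$$

*where $c$ depends only on $A$, $B$ and an upper bound on $\mu$.*

*Proof.* We have $\operatorname{tr}(HP)=0$ and $\operatorname{tr}(HP^+)=(\varrho(P^+)-\varrho(P))\operatorname{tr}(BP^+)$. It suffices to bound $\operatorname{tr}(HP^+)$ from below by each term separately.

Let $Z=(I-P)\Pi_qRX$ and $Y_t=(X+tZ)(I+t^2Z^TZ)^{-1/2}\in\mathcal S$. Since $Z$ differs from $\Pi_qRX$ by a right multiple of $X$, we can write $Y_t=C\xi$ with $\|N\xi\|\le t\|\Pi_qR\|$. Also, $\operatorname{tr}(Z^THX)=\|\Pi_qR\|^2$. For $0\le t\le1$, the value of (5) at $\xi$ is thus at least $(2t-c't^2)\|\Pi_qR\|^2$. A small fixed $t$ gives the first bound.

If $\mu>0$, the optimal $\xi$ satisfies

$$\operatorname{tr}(HP^+)\ge\mu\|N\xi\|^2\ge\mu\|(I-P)X^+\|^2=\tfrac\mu2\|P^+-P\|^2,$$

because $(I-P)X^+=(I-P)CN\xi$ and $\|C\|_2\le1$.

If $\mu=0$, let $u_j$ be orthonormal eigenvectors of the compression of $H$, and let $w_j=\|Pu_j\|^2$. Then $\sum_jw_j=Q$, and

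$$\operatorname{tr}(HP^+)=\sum_{j\le Q}\theta_j(1-w_j)-\sum_{j>Q}\theta_jw_j\ge\eta\sum_{j>Q}w_j=\tfrac\eta2\|P^+-P\|^2.\quad\square$$

**Lemma 2.** *Suppose that eventually $\mu$ is bounded and $\eta$ is bounded away from zero. Suppose also that the projector is perturbed by $O(r^n)$ before round $n$, for some $r<1$. Then $P^i$ converges linearly to a stationary point.*

*Proof.* Let $P_n$ be the perturbed point at the start of round $n$, and let $\Delta_n\ge0$ be the increase of $\varrho$ during that round. By (6), its steps have length $O(\sqrt{\Delta_n})$. Since $R$ is Lipschitz and every node updates, (6) also gives $\|R(P_n)\|^2\le c'\Delta_n$. The objective is bounded and the perturbations are summable. Hence $\sum_n\Delta_n<\infty$, and $\varrho(P_n)$ has a limit $\bar\rho$. Put $e_n=\bar\rho-\varrho(P_n)$.

Let $\bar H=A-\bar\rho B=\sum_\alpha\ell_\alpha G_\alpha$, with distinct eigenvalues $\ell_\alpha$ and spectral projectors $G_\alpha$. For any orthogonal projector $P$, let $P_{\alpha\beta}=G_\alpha PG_\beta$. Then

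$$2\|(I-P)\bar HP\|^2=\sum_{\alpha,\beta}(\ell_\alpha-\ell_\beta)^2\|P_{\alpha\beta}\|^2,\qquad\operatorname{tr}(P_{\alpha\alpha}-P_{\alpha\alpha}^2)=\sum_{\beta\ne\alpha}\|P_{\alpha\beta}\|^2.$$

Every $t\in[0,1]$ is within $2t(1-t)$ of $\{0,1\}$. Apply this to the eigenvalues of the $P_{\alpha\alpha}$. It shows that $\operatorname{tr}(\bar HP)$ is within $c'\|(I-P)\bar HP\|^2$ of the finite set $\{\sum_\alpha\ell_\alpha k_\alpha:k_\alpha=0,\dots,M\}$.

Along $(P_n)$, both the trace and the residual tend to zero, so the nearest element of this set is eventually $0$. Thus $|e_n|\le c'(\|R(P_n)\|+|e_n|)^2$. Since $e_n\to0$, we get $|e_n|\le c'\Delta_n$ for large $n$.

The tails $T_n=\sum_{k\ge n}\Delta_k$ satisfy

$$T_n=e_n+O(r^n)\le c'(T_n-T_{n+1})+O(r^n).$$

They therefore decay geometrically, and so do the step lengths. The limit is stationary because $R(P_n)\to0$. □

Near $\bar X\in\mathcal S$, we use the chart $Z\mapsto\operatorname{range}(\bar X+Z)$, where $\bar X^TZ=0$. Suppose that $\bar X$ is stationary. With $\bar H=H(\bar P)$, $\Lambda=\bar X^T\bar H\bar X$, $\mathcal HZ=\bar HZ-Z\Lambda$ and $\phi(Z)=\langle Z,\mathcal HZ\rangle$, direct expansion gives

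$$\varrho=\varrho(\bar P)+\frac{\phi(Z)}{\operatorname{tr}(B\bar P)}+O(\|Z\|^3),\qquad R=(\mathcal HZ)\bar X^T+O(\|Z\|^2).\tag{7}$$

The next lemma plays the role of a center-stable set theorem such as [11]. We prove it directly.

**Lemma 3.** *Let $\bar P$ be stationary and non-optimal. Consider finitely many update maps that fix $\bar P$ and have a positive local gap there. There are an open neighborhood $\mathcal U$ of $\bar P$ and an $\epsilon>0$ with the following property. If each of the maps $\mathcal F_1,\mathcal F_2,\dots$ is $\epsilon$-close in $C^1(\mathcal U)$ to a round of these updates, then the points whose orbit under these maps stays in $\mathcal U$ form a null set.*

*Proof.* Let $L_q$ be the derivative at $\bar P$ of an update of node $q$. Apply (6) at $tZ$, use (7), and let $t\to0$. This yields

$$\phi(L_qZ)-\phi(Z)\ge c\big(\|\Pi_q\mathcal HZ\|^2+\|L_qZ-Z\|^2\big).$$

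If $\mathcal HZ=0$, then $\bar H(\bar X+tZ)=(\bar X+tZ)\Lambda$. Since $\operatorname{tr}\Lambda=0$, the point $tZ$ is stationary. A stationary point spans an eigenspace of its own local pencil, and for small $t$ this eigenspace is dominant by continuity. The point $tZ$ is therefore fixed, and $L_qZ=Z$.

Decompose $Z=Z^\circ+Z'$ orthogonally, with $Z^\circ\in\ker\mathcal H$. Summing over a round, whose derivative we call $L$, we obtain

$$\phi(LZ)-\phi(Z)\ge c\|\mathcal HZ\|^2\ge c\|Z'\|^2,\qquad\|(LZ)^\circ-Z^\circ\|\le c'\|Z'\|.$$

Set $\Phi(Z)=\phi(Z)-\alpha\|Z^\circ\|^2$. For $\kappa>0$, Young's inequality gives

$$\Phi(LZ)-(1+\kappa)\Phi(Z)\ge\Big(c-\kappa\|\mathcal H\|_2-\alpha\big(1+\tfrac2\kappa\big)c'^2\Big)\|Z'\|^2+\frac{\alpha\kappa}2\|Z^\circ\|^2.$$

Choose $\kappa$ small and then $\alpha>0$ small. The right side is then positive definite for each of the finitely many possible $L$. On a small ball $\mathcal U$ and for small $\epsilon$, it follows that

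$$\Phi\big(\mathcal F_n(Z)-\mathcal F_n(Y)\big)\ge(1+\kappa)\,\Phi(Z-Y)\qquad\text{for all }Z,Y\in\mathcal U.$$

Two points whose orbits stay in $\mathcal U$ must therefore satisfy $\Phi(Z-Y)\le0$.

Since $\bar P$ is non-optimal, $\max_P\operatorname{tr}(\bar HP)>0=\operatorname{tr}\Lambda$. Its range is thus not a dominant subspace of $\bar H$, and $\mathcal H$ has an eigenvector $Z_+$ with a positive eigenvalue. Then $\Phi(Z_+)>0$. The set in question is Borel and meets every line parallel to $Z_+$ at most once, so it is null by Fubini's theorem. □

*Proof of Proposition 1.* By compactness and uniqueness, $P^i\to P^*$. By interlacing, $\theta_Q\ge\lambda_{\min}(X^{iT}H^iX^i)\to\lambda_Q$, while $\theta_{Q+1}\le\lambda_{Q+1}(H^i)\to\lambda_{Q+1}$. Hence $\liminf\gamma^i>0$, and Lemma 2 applies. □

## Appendix B: Proof of Theorem 1

Here $\mu=0$. We write $W_q=V_q(X)\ominus\operatorname{range}X$, where $X$ is the base point under consideration. It is convenient to let $A$ range over all symmetric matrices.

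**Lemma 4.** *For a.e. $(A,B)$, there are finitely many stationary points. Each stationary $X$ is block-regular, and $H(P)$ has simple eigenvalues. Moreover, for every $q$, the compressions of $H(P)$ to $\operatorname{range}X$ and to $W_q$ have disjoint spectra.*

*Proof.* The tuples $(P,\rho,H,B)$ with $HP=PH$ and $\operatorname{tr}(HP)=0$ form a manifold of dimension $M(M+1)$. This is also the dimension of the space of pairs $(A,B)$. Almost every $P$ is block-regular. Given such a $P$, the two diagonal blocks of $H$ are free apart from the trace condition, and the spectral conditions fail only on a null set. The exceptional tuples thus form a null set. So does their image under $(P,\rho,H,B)\mapsto(H+\rho B,B)$.

Outside this image, $\mathcal H$ is invertible at every stationary point. These points are then isolated by (7), and finite in number by compactness. □

**Lemma 5.** *Suppose that $\lambda_Q>\lambda_{Q+1}$ and that $X^*$ is block-regular. For $j\le Q$, let $\Psi_j\succ0$ be the restriction of $\lambda_jI-H^*$ to $(\operatorname{range}X^*)^\perp$. Let $\mathcal P_{qj}$ be the $\Psi_j$-orthogonal projector onto $W_q$. In the chart at $X^*$, the update (2) with shift $\rho^*+\delta$ is given, column by column and to first order in $(\delta,Z)$, by*

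$$z_j^+=(I-\mathcal P_{qj})z_j-\delta\,\mathcal P_{qj}\Psi_j^{-1}(I-P^*)Bx_j^*.\tag{8}$$

*Proof.* The local gap at $X^*$ is positive by interlacing, so the update is analytic there. The columns of $Z^+-Z$ lie in $V_q(X^*+Z)$ and are orthogonal to $X^*$. To first order, they lie in $W_q$.

For a suitable $\Theta$, the residual $(H^*-\delta B)(X^*+Z^+)-(X^*+Z^+)\Theta$ is orthogonal to $V_q(X^*+Z)$. It vanishes at the base point. Its first-order part gives $\Psi_jz_j^++\delta Bx_j^*\perp W_q$. These two conditions are equivalent to (8). □

**Lemma 6.** *Fix a symmetric matrix $H'$. For a.e. $U$ and symmetric $Q\times Q$ matrix $D$, the matrix $H=\begin{bmatrix}H'&U\\U^T&D\end{bmatrix}$ satisfies $\theta_Q>\theta_{Q+1}$, and its dominant subspace has a basis of the form $[Y^T,I_Q]^T$.*

*Proof.* Let $F=[0,I_Q]^T$. The function $\max_P\operatorname{tr}(HP)$ is convex in $(U,D)$, hence differentiable a.e. Where it is differentiable, all maximizers have the same $PF$. Also, for a.e. $U$, the map $U^T$ has maximal rank on each eigenspace of $H'$.

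Suppose that both properties hold and that $\theta_Q=\theta_{Q+1}=\theta$. For orthonormal $\theta$-eigenvectors $u,v$ of $H$, the matrix $uu^T-vv^T$ is a difference of two maximizers. Hence $F^Tu=0$. It follows that $U^T$ is not injective on the $\theta$-eigenspace of $H'$, and so maps it onto $\mathbb R^Q$. On the sum of this eigenspace and $\operatorname{range}F$, the form $H-\theta I$ has a zero leading block and an off-diagonal block of rank $Q$. It thus has $Q$ positive eigenvalues, which contradicts $\theta_Q=\theta$.

Where the gap is positive, $P$ is analytic. If $\det(F^TPF)$ vanished on a set of positive measure, it would vanish on an open set. Take a point of this set where $\operatorname{rank}F^TX$ is maximal, $X$ being the matrix of dominant eigenvectors. Choose nonzero $a\in\mathbb R^Q$ and $f\in\operatorname{range}F$ with $F^TXa=0$ and $X^Tf=0$.

Perturb $H$ in the direction $f(Xa)^T+(Xa)f^T$, which leaves $H'$ unchanged. Let $H_\perp$ be the restriction of $H$ to $(\operatorname{range}X)^\perp$. A smooth basis of the dominant subspace has the derivative $\dot x_j=a_j(\theta_jI-H_\perp)^{-1}f$, so that

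$$f^T\dot Xa=\sum_ja_j^2\,f^T(\theta_jI-H_\perp)^{-1}f>0.$$

The rank of $F^TX$ therefore increases under the perturbation, which is a contradiction. □

We now turn to the propagation of densities. Let $\mathcal M_q$ be the manifold of *states* $(\rho,V)$, where $V$ is the sum of $E_q$ and of one $Q$-dimensional subspace supported on each branch of $q$. Its dimension is $1+Q(M-\widetilde M_q)$. Put $\pi_q(X)=(\varrho(X),V_q(X))$. At a block-regular point, $V_q$ is a submersion on the Grassmann manifold. The kernel of its derivative is $W_q^Q$, the set of matrices with all columns in $W_q$.

A *segment* is a list of distinct nodes $q_1,\dots,q_\ell$, followed by a maximal node $b$, such that $q_2,\dots,q_\ell$ are not maximal. Starting from $s\in\mathcal M_{q_1}$, its $\ell$ updates produce $X^1,\dots,X^\ell$. We call $(A,B,s)$ *good* if these iterates are block-regular, the $\ell$ local gaps are positive, and $s\mapsto\pi_b(X^\ell)$ is a submersion at $s$. This is an open condition.

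**Lemma 7.** *For every segment, a.e. $(A,B,s)$ is good.*

*Proof.* Almost every state has the form $s=(\rho^0,V_{q_1}(X^0))$ with $X^0\in\mathcal S$ block-regular. Fix such a state.

*Step 1: for a.e. $(B,s)$, some $A$ is good.* Take $A=\rho^0B-\Psi$, where $\Psi\succeq0$ has kernel $\operatorname{range}X^0$. Then $X^0$ is the unique solution and $\rho^*=\rho^0$. Lemma 5 applies with every $\Psi_j$ equal to the restriction of $\Psi$ to $\mathcal T=(\operatorname{range}X^0)^\perp$, so we write $\mathcal P_q$ for $\mathcal P_{qj}$.

We first note a rank bound. For any list of subspaces of $\mathcal T$ of dimension at most $k$, and for a.e. $\Psi$, the product of the corresponding maps $I-\mathcal P$ has rank at least $\dim\mathcal T-k$. Since the product is rational in $\Psi$, one example suffices. Let $T:\mathcal T\to\mathbb R^k$ be injective on each subspace, and take $\Psi=T^TT+\varepsilon I$. As $\varepsilon\to0$, each projector converges to a map that vanishes on $\ker T$. The product then tends to the identity on $\ker T$, which proves the bound.

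Put $d=M-\widetilde M_b=\dim\mathcal T-\dim W_b$, and define

$$L=(I-\mathcal P_{q_\ell})\cdots(I-\mathcal P_{q_2}),\qquad\mathcal Y=\operatorname{range}L(I-\mathcal P_{q_1}).$$

By the rank bound, we can fix $\Psi$ such that $\operatorname{rank}L>d$ and $\dim(I-\mathcal P_b)\mathcal Y\ge d$. The latter means that $\mathcal Y+W_b=\mathcal T$.

After the first update, the shifts $\delta$ are of second order. By (8), the derivative of $s\mapsto X^\ell$ therefore has the range

$$\mathcal R=\mathcal Y^Q+\operatorname{span}\{L\mathcal P_{q_1}\Psi^{-1}(I-P^0)BX^0\}.$$

If $\dim\mathcal Y>d$, then $\dim\mathcal R>Qd$. If $\dim\mathcal Y=d$, then $L\mathcal P_{q_1}$ does not map into $\mathcal Y$, because $\operatorname{rank}L>d$. In that case $\dim\mathcal R>Qd$ for a.e. $B$, since $B\mapsto(I-P^0)BX^0$ maps the symmetric matrices onto $\mathcal T^Q$. In both cases, $\mathcal R+W_b^Q=\mathcal T^Q$.

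Consequently, there is a submanifold of dimension $Qd+1$ through $s$ on which $X^\ell$ is an embedding and $V_b(X^\ell)$ is a submersion. The fiber of the latter map through $s$ is a curve. Along it, $\varrho(X^\ell)$ is not locally constant at $s$, because the maximizer is unique. Hence $\pi_b(X^\ell)$ is a submersion at states arbitrarily close to $s$.

The pairs $(B,s)$ that admit a good $A$ are therefore dense. They form a semialgebraic set by the Tarski–Seidenberg theorem. Its complement is semialgebraic with empty interior, and is thus null [19].

*Step 2: a rational parameterization of the trajectories.* Fix $(B,s)$. Since $M_{q_j}\ge2Q$, there is a matrix $F_j$ with $Q$ orthonormal columns in $E_{q_j}$ such that $F_j^TX^0=0$. For $0\le j\le\ell$, let $\mathcal E_j$ be the orthogonal complement of the columns of $F_{j+1},\dots,F_\ell$. Let $A_{(j)}$ be the compression of $A$ to $\mathcal E_j$.

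The column space of a block cannot grow before its node updates. The $j$-th local subspace is therefore $V'\oplus\operatorname{range}F_j$ with $V'\subset\mathcal E_{j-1}$, and the first $j$ updates depend only on $A_{(j)}$.

We claim that, for a.e. $A_{(j)}$, these updates have positive gaps and block-regular iterates. We also claim that $(A_{(j)},X^1,\dots,X^j)$ then lies in the image of a rational map, whose argument $\omega_j$ has as many entries as $A_{(j)}$. Here bases are normalized by $F_j^TX^j=I$, and $\varrho$ is evaluated on their ranges.

Take $\omega_0=A_{(0)}$, and assume the claims for $j-1$. On $\mathcal E_j=\mathcal E_{j-1}\oplus\operatorname{range}F_j$, write the compression of $A-\rho^{j-1}B$ as

$$H=\begin{bmatrix}H_0&U\\U^T&D\end{bmatrix}.$$

The past determines $H_0$ and the projector $P'$ onto $V'$ rationally, whereas $(U,D)$ is free. By Lemma 6, for a.e. $(U,D)$, the gap is positive and $X^j=Y+F_j$ with $P'Y=Y$. Define

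$$\Omega=Y+(I-P')U,\qquad\Sigma=X^{jT}HX^j.$$

The eigenvalue equations give $P'(H_0Y+U)=Y(I+Y^TY)^{-1}\Sigma$. Hence

$$\begin{aligned}Y&=P'\Omega,\\U&=Y(I+Y^TY)^{-1}\Sigma-P'H_0Y+(I-P')\Omega,\\D&=\Sigma-Y^TH_0Y-Y^TU-U^TY.\end{aligned}$$

These formulas define the required map of $\omega_j=(\omega_{j-1},\Omega,\Sigma)$.

The block $q_j$ of $X^j$ has rank $Q$. Every other block is its predecessor times a $Q\times Q$ matrix, which is invertible for a.e. $\Omega$. A rational map between spaces of equal dimension sends null sets to null sets. Thus $X^j$ is block-regular for a.e. $A_{(j)}$, which completes the induction.

*Step 3: if one $A$ is good, then a.e. $A$ is good.* Each update solves

$$C^T(A-\rho^{j-1}B)C\xi=C^TC\xi\Theta,\qquad F_j^TC\xi=I.$$

The Jacobian of this system in $(\xi,\Theta)$ is nonsingular when $C$ has full rank and the gap is positive. Indeed, the component transverse to the solution obeys a Sylvester equation with disjoint spectra, and the normalization determines the rest.

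By implicit differentiation, the derivative of $s\mapsto\pi_b(X^\ell)$ is rational in $(A,X^1,\dots,X^\ell)$, where $V_b$ is represented by its projector. The denominators do not vanish on the trajectories of Step 2. Its minors of order $Qd+1$ are thus rational functions of $\omega_\ell$.

If one $A$ is good, then an open set of them is, so one of these minors does not vanish identically. Its zero set is null, and so is the corresponding set of matrices $A$. Step 1 and Fubini's theorem conclude the proof. □

*Proof of Theorem 1.* Fix $(A,B)$ as in Lemma 4, and such that a.e. state is good for each of the finitely many segments. This excludes only a null set.

*Densities and P1.* The subspace $V_q(X^0)$ does not depend on $X_q^0$. Hence $\pi_q$ is a submersion on $\mathbb R^{M\times Q}$ wherever $X^0$ is block-regular and $\partial\varrho/\partial X_q\ne0$. This rational derivative can vanish identically only if $J_q^TAJ_q$ and $J_q^TBJ_q$ are proportional, and we exclude this null set of pairs too. The initial state then has a density.

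Condition on the order, and cut the run before every update of a maximal node. Each piece is a segment. A map that is a submersion a.e. preserves absolute continuity. By induction, P1 holds, and the state has a density at every update of a maximal node.

*Existence of a stationary accumulation point.* By (6), $(\rho^i)_{i\ge1}$ is nondecreasing, and $\Pi_qR(P^i)\to0$ for the node $q$ that is about to update. For the node $q'$ that has just updated, $\Pi_{q'}(I-P^i)H^{i-1}P^i=0$, so that $\Pi_{q'}R(P^i)\to0$ as well. This settles the case $K=2$.

If $\liminf\gamma^i>0$, or if $(P^i)$ converges, then the steps tend to zero. Every accumulation point is then stationary.

For a reshuffled order, let $q'$ be the node that starts each round, and take $i=nK+1$. The next node is independent of $P^i$, so (6) gives

$$\mathbb E[\rho^{i+1}-\rho^i]\ge c\,\mathbb E\sum_{q\ne q'}\|\Pi_qR(P^i)\|^2.$$

The left side is summable over $n$. Hence $R(P^{nK+1})\to0$ almost surely.

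*Convergence to that point.* Let $\bar P$ be a stationary accumulation point. By Lemma 4, there are two possibilities for each node. Either $\bar P$ is its local solution, with a positive gap, or its local optimal value at $\bar P$ is positive. In the second case, an update started near $\bar P$ raises $\varrho$ by a fixed amount, which can happen only finitely often.

By (6), the steps taken from a small ball around $\bar P$ thus tend to zero. Consider a subsequence that converges inside this ball. The following $2K$ iterates have the same limit, and every node updates among them, so this limit is stationary. If the ball is small enough, the limit must be $\bar P$. The sequence cannot repeatedly leave the ball in vanishing steps without accumulating elsewhere inside it. Hence $P^i\to\bar P$, and every node is in the first case.

*Optimality.* Condition again on the order. Let $\bar P$ be a non-optimal stationary point at which every node is in the first case, and let $\mathcal U$ be given by Lemma 3. Fix a maximal node $b$, namely the first node of each round if the order is reshuffled. Fix also a time $i$ at which $b$ updates, and count rounds from that time.

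Let $\mathcal Z\subset\mathcal U$ consist of the points which, used as $P^i$, lie in $\mathcal U$ after every subsequent round. By Lemma 3, $\mathcal Z$ is null. It is a union of fibers of $\pi_b|_{\mathcal U}$, because the future depends only on the state.

It follows that $\pi_b(\mathcal Z)$ is null. Indeed, the critical values of $\pi_b$ form a null set by Sard's theorem. Near a regular point, $\pi_b$ is a coordinate projection, and Fubini's theorem applies. Since $\pi_b(X^i)$ has a density, the event $P^i\in\mathcal Z$ has probability zero. A countable union over $i$ and $\bar P$ proves P2 and P3.

*Rate.* Consider one column of the linearization (8), with $\delta=0$ and $\Psi=\Psi_j$. Let $z^0,\dots,z^K$ be its values during a round with order $q_1,\dots,q_K$, and let $v_k=z^k-z^{k-1}$. By Pythagoras' theorem,

$$\|z^0\|_\Psi^2-\|z^K\|_\Psi^2=\sum_k\|v_k\|_\Psi^2.$$

The vector $\Psi z^k$ is orthogonal to $W_{q_k}$ and to $X^*$, so $\Pi_{q_k}\Psi z^k=0$. Therefore

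$$\Psi z^K=\sum_l\Pi_{q_l}\Psi(z^K-z^l)=\sum_{k=2}^K\Big(\sum_{l<k}\Pi_{q_l}\Big)\Psi v_k.$$

The Cauchy–Schwarz inequality gives

$$\lambda_{\min}(\Psi)\|z^K\|_\Psi^2\le\|\Psi z^K\|^2\le(K-1)\lambda_{\max}(\Psi)\sum_k\|v_k\|_\Psi^2.$$

The ratio $\lambda_{\min}(\Psi_j)/\lambda_{\max}(\Psi_j)=(\lambda_j-\lambda_{Q+1})/(\lambda_j-\lambda_M)$ is at least $g$. Hence $\|z^0\|_\Psi^2\ge(1+g/(K-1))\|z^K\|_\Psi^2$. Since $-\phi(Z)=\sum_j\|z_j\|_{\Psi_j}^2$, the expansion (7) yields (3) and the linear convergence of $P^i$.

Finally, the columns of $X^{i+1}$ diagonalize the compression of $H^i$ to their span. Its limiting eigenvalues are distinct, so these columns converge linearly up to sign. □

## Appendix C: Proof of Theorem 2

*The weights stabilize.* On $\operatorname{range}\widetilde X$, the Rayleigh quotient of the pencil in (4) is at least $-h$. Hence $\theta_Q\ge-h$. On the subspace $\{\xi:X^TC\xi=0\}$, of codimension $Q$, we have

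$$\|C\xi\|=\|(I-P)CN\xi\|\le\|N\xi\|.$$

The quotient is at most $h-\mu$ there, so $\theta_{Q+1}\le h-\mu$. No doubling occurs once $\mu_q\ge\tau+2h$. The weights thus stay in $[\tau,2\tau+4h]$, and are eventually equal to a vector $\boldsymbol\mu$ from a finite set.

*The iterates converge.* Let $\Gamma_n$ be independent standard Gaussian $M\times M$ matrices. For $n\ge1$, the iterate $X$ entering Step 1 is in $\mathcal S$, so $\Gamma_nX$ is standard Gaussian and independent of the past. We may therefore realize Step 1 as the map

$$\mathcal D_n:\operatorname{range}X\mapsto\operatorname{range}\,(I+\sigma r^n\Gamma_n)X.$$

By the Borel–Cantelli lemma, $\|\Gamma_n\|=O(n)$ almost surely. Then $\mathcal D_n$ tends geometrically to the identity in $C^1$. By Lemma 2, $P^i$ converges linearly to a stationary point $\bar P$.

Consider a pair of a node and a tree that is used infinitely often. Its local gaps are at least $\tau$, and the $\nu_j$ are continuous with $\nu_Q>0$. Its update with the final weight therefore has a positive gap at $\bar P$. By continuity, this update fixes $\bar P$.

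*The limit is optimal.* For each $\boldsymbol\mu$, consider the non-optimal stationary points that all these recurring updates fix with a positive gap. By Lindelöf's theorem, countably many neighborhoods $\mathcal U$ from Lemma 3 cover this set. Let $\mathcal F_n$ be round $n$ with the weights frozen at $\boldsymbol\mu$, followed by $\mathcal D_{n+1}$.

If the limit is non-optimal, there exist $\boldsymbol\mu$, one such $\mathcal U$ with its $\epsilon$, and an index $n_0$ for which the following hold for all $n\ge n_0$:

- round $n$ uses the weights $\boldsymbol\mu$ and only recurring updates;
- $\mathcal F_n$ is $\epsilon$-close to that round in $C^1(\mathcal U)$;
- the perturbed iterate $P_n$ lies in $\mathcal U$.

Fix $(\boldsymbol\mu,\mathcal U,n_0)$, and condition on $(\Gamma_n)_{n>n_0}$. This determines the maps $\mathcal F_n$ for $n\ge n_0$. By Lemma 3, the three conditions confine $P_{n_0}$ to a null set. However, $P_{n_0}$ is independent of the conditioning and has a density, because of the Gaussian perturbation in round $n_0$. The event therefore has probability zero.

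There are countably many triples $(\boldsymbol\mu,\mathcal U,n_0)$, so $\bar P$ is almost surely a global solution. Since $\varrho$ is Lipschitz, $\rho^i\to\rho^*$ linearly as well. □
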